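# Quasinormal equality constraints in Banach spaces: enhanced multipliers, oriented matroids, and cycling

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine which cones of enhanced multipliers can occur at a quasinormal point of a system of finitely many Lipschitzian equations on a closed subset of a Banach space. Such a cone is governed by the sign patterns of the constraint functions near the point. We show that under quasinormality these patterns are the covectors of an oriented matroid. As consequences, the cone can be described without sequences, and deleting redundant equations always restores the classical normality condition. The oriented matroid comes from a linear subspace if the point is pseudonormal, or if the equations are smooth and there is no set constraint. In general it need not, even for piecewise linear equations in $\mathbb R^3$. Our main result is that, when arbitrary closed set constraints are allowed, an oriented matroid occurs if and only if none of its programs has a cycle of strictly improving pivots. In particular, a uniform oriented matroid occurs if and only if it is Euclidean.

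**Key Words.** quasinormality, enhanced multiplier, approximate subdifferential, variational analysis, oriented matroid, Euclidean property.

**2020 Mathematics Subject Classification.** 49J52, 52C40, 90C30, 90C46.

## 1 Introduction

Throughout, $\mathbb X$ is a real Banach space, $E:=\{1,\dots,m\}$, and $\mathbb R^m$ carries its standard basis. We consider the program

$$\text{(P)}\qquad \min_{x\in\Omega}\ \theta(x)\quad\text{s.t.}\quad F(x)=0,$$

where $\Omega\subseteq\mathbb X$ is closed, and $\theta:\mathbb X\to\mathbb R$ and $F:\mathbb X\to\mathbb R^m$ are Lipschitzian near a feasible point $x^*$. This is the case $\Lambda=\{0\}$ of the program with geometric constraint $F(x)\in\Lambda$ studied by Guo, Ye and Zhang [15], whose definitions we use.

A vector $\eta\in\mathbb R^m$ is an *abnormal multiplier* if

$$0\in\sum_{i\in E}\partial^a(\eta_iF_i)(x^*)+\tilde{\mathcal N}^g_\Omega(x^*),\tag{1.1}$$

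where $\partial^a$ is Ioffe's approximate subdifferential and $\tilde{\mathcal N}^g_\Omega(x^*):=\bigcup_{\lambda>0}\lambda\,\partial^a\mathrm{dist}_\Omega(x^*)$. The classical *no nonzero abnormal multiplier constraint qualification* (NNAMCQ) requires that (1.1) force $\eta=0$. The enhanced Fritz John condition of [15] shows that only the multipliers in the *enhanced cone*

$$\mathcal N^e:=\{\eta\mid \exists\, x^k\to x^*\text{ in }\Omega\text{ with }\eta_iF_i(x^k)>0\text{ whenever }\eta_i\ne0\}$$

matter. Accordingly, $x^*$ is *quasinormal* if $\mathcal N^e$ contains no nonzero abnormal multiplier. It is *pseudonormal*, a stronger property, if every abnormal multiplier satisfies $\langle\eta,F(x)\rangle\le0$ for all $x\in\Omega$ near $x^*$.

These conditions go back to Hestenes [16] and to Bertsekas and Ozdaglar [6]. They were extended to Lipschitzian data in [25] and to Banach spaces in [15]. Quasinormality yields error bounds [15, 22], it has directional refinements [4, 5], and the corresponding KKT conditions for smooth problems are analyzed in [2]. In these works the enhanced multipliers serve as a tool. To our knowledge, it has not been asked what the cone $\mathcal N^e$ can look like at a quasinormal point.

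The main purpose of this paper is to answer that question for (P). Define the *sign set*

$$\mathcal L(x^*):=\{Y\in\{-1,0,1\}^E\mid \exists\, x^k\to x^*\text{ in }\Omega\text{ with }\operatorname{sgn}F(x^k)=Y\}.$$

The cone $\mathcal N^e$ is the closure of $\{\eta\mid\operatorname{sgn}\eta\in\mathcal L(x^*)\}$. For a linear system, $\mathcal L(x^*)$ is the set of sign vectors of a subspace. Rockafellar [24] proposed to axiomatize such sets, and oriented matroids [8, 11] provide the axioms. Edmonds, Fukuda and Mandel [12, 21] found that in some oriented matroids the simplex method can cycle although every pivot strictly improves the objective. We call an oriented matroid *weakly Euclidean* if it has no such cycle (see section 2). This phenomenon turns out to be exactly what quasinormality excludes.

**Theorem 1.1** *For a set $\mathcal L\subseteq\{-1,0,1\}^E$, the following are equivalent:*

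(a) *$\mathcal L$ is the sign set at a quasinormal point of some problem (P) in some Banach space;*

(b) *$\mathcal L$ is the sign set at the quasinormal point $x^*=0$ of a problem (P) in which $\mathbb X=\mathbb R^m$, $F$ is the identity, and $\Omega$ is a closed, possibly nonconvex, cone;*

(c) *$\mathcal L$ is a weakly Euclidean oriented matroid.*

Along the way we show that the subsystems of a quasinormal system which satisfy the NNAMCQ are the independent sets of this matroid, and that every basis describes the feasible set locally. Reductions of this kind are known for smooth constraints under constant rank conditions; see Lu [20] and Andreani, da Rosa and Secchin [1]. Here there are no derivatives and $\Omega$ is arbitrary, so even the existence of a rank has to be proved. On the combinatorial side, the representation theorem of Folkman and Lawrence [11] is topological and applies to every oriented matroid, while cycling is a known obstruction to linear representation [12, 13]. Theorem 1.1 gives an intermediate, Lipschitzian notion of representation for which strictly improving cycles are the only obstruction.

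Two difficulties arise. First, the elimination axiom of oriented matroids is normally verified on a line segment, which is not available in $\Omega$. We replace the segment by small displacements obtained from Ekeland's variational principle. Second, for the converse there is no subspace from which to start. We obtain $\Omega$ from a game in which an opponent prescribes the signs of the velocity and we choose the speeds. The absence of improving cycles is what allows us to keep the ratios of the speeds bounded.

Section 2 collects background material. Section 3 shows that the sign set is an oriented matroid, and section 4 that it is weakly Euclidean. Section 5 proves the converse. Section 6 gives a piecewise linear example and discusses inequality constraints.

## 2 Preliminaries

We write $\mathcal B_\delta(x)$ for an open ball and $\mathbb B_{\mathbb X^*}$ for the closed dual unit ball. Coordinate spaces carry the maximum norm, and $y_I$ is the restriction of $y$ to $I\subseteq E$. In finite dimensions $\tilde{\mathcal N}^g_\Omega$ is the limiting normal cone, which consists of the limits of Fréchet normals [23].

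**Proposition 2.1** [17–19] *For functions that are Lipschitzian near $x$, the following hold.*

(i) *$\partial^a\varphi(x)$ is a nonempty subset of the Clarke subdifferential, and $\partial^a(t\varphi)(x)=t\,\partial^a\varphi(x)$ for $t\ge0$. If $x$ is a local minimizer, then $0\in\partial^a\varphi(x)$.*

(ii) *$\partial^a(\varphi_1+\varphi_2)(x)\subseteq\partial^a\varphi_1(x)+\partial^a\varphi_2(x)$.*

(iii) *Every element of $\partial^a(\max_j\varphi_j)(x)$, for a finite family, lies in $\sum_j\mu_j\partial^a\varphi_j(x)$ for some convex weights $\mu_j$ supported on the active indices.*

(iv) *If $x^k\to x$ and $\xi^k\in\partial^a\varphi(x^k)$, then all weak\* cluster points of $\{\xi^k\}$ lie in $\partial^a\varphi(x)$.*

We next recall oriented matroids, following [7]. For sign vectors $X,Y\in\{-1,0,1\}^E$, write $Z(X)$ for the zero set of $X$, and write $X\le Y$ if $X_i\in\{0,Y_i\}$ for all $i$. The *composition* $X\circ Y$ equals $X$ on $\operatorname{supp}X$ and $Y$ on $Z(X)$. An *oriented matroid* is a set $\mathcal L$ of sign vectors, called *covectors*, such that:

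- (L1) $0\in\mathcal L$ and $\mathcal L=-\mathcal L$;
- (L2) $X\circ Y\in\mathcal L$ for all $X,Y\in\mathcal L$;
- (L3) if $X,Y\in\mathcal L$ and $X_eY_e=-1$, then some $W\in\mathcal L$ has $W_e=0$ and $W_i=(X\circ Y)_i$ whenever $X_iY_i\neq-1$.

In (L3) we say that $W$ *eliminates* $e$ between $X$ and $Y$. Maximal covectors are *topes*, and minimal nonzero covectors are *cocircuits*. The oriented matroid is *realizable* if it is the set of sign vectors of a subspace of $\mathbb R^E$.

**Proposition 2.2** [7, Chapters 3 and 4] *Let $\mathcal L$ be an oriented matroid.*

(i) *$\mathcal L$ is determined by its topes. Every nonzero covector is a composition of cocircuits lying below it.*

(ii) *The zero sets of the covectors are the flats of a matroid on $E$, of rank $r$, say. A set $I$ is independent if and only if every vector in $\{-1,1\}^I$ is the restriction of a covector.*

(iii) *The cocircuits are the covectors whose zero set has rank $r-1$, and this set determines them up to sign. If the zero set of a covector $G$ has rank $r-2$, then the nonzero covectors strictly below $G$ are two cocircuits, whose composition is $G$.*

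(iv) *Every circuit of the matroid is the support of two opposite sign vectors, the signed circuits. A sign vector $Y$ is a covector if and only if, for every signed circuit $X$, the products $X_iY_i$ are all zero or include both $1$ and $-1$.*

(v) *$\mathcal L|Z:=\{Y_Z\mid Y\in\mathcal L\}$ and $\mathcal L/e:=\{Y_{E\setminus e}\mid Y\in\mathcal L,\ Y_e=0\}$ are oriented matroids on the usual matroid minors. The signed circuits of $\mathcal L|Z$ are those of $\mathcal L$ supported in $Z$. If $Z$ is a flat and $e\notin Z$, then $(\mathcal L/e)|Z=\mathcal L|Z$.*

A covector $G$ as in (iii) is an *edge*, and the two cocircuits are its *ends*. We call $\mathcal L$ *uniform* if every $r$-element set is a basis.

Fix distinct $f,g\in E$, which play the roles of the objective and of the hyperplane at infinity. If $Y,Y'$ are the ends of an edge and $Y_g=Y'_g\ne0$, we call $Y\to Y'$ a *pivot*. Its *direction* is the covector $D$ that eliminates $g$ between $-Y$ and $Y'$. By Proposition 2.2(iii), $D$ is the only covector that vanishes at $g$ and agrees with $Y'$ on $Z(Y)$. The pivots $Y'\to Y$ and $-Y\to-Y'$ have direction $-D$. A pivot is *improving* if $D_f=1$ and *horizontal* if $D_f=0$.

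**Definition 2.1** An oriented matroid is *Euclidean* [7, Section 10.5] if for no pair $(f,g)$ is there a cycle of improving and horizontal pivots that contains an improving one. It is *weakly Euclidean* if for no pair $(f,g)$ is there a cycle consisting of improving pivots.

Realizable oriented matroids and those of rank at most 3 are Euclidean [7]. By (L3),

$$D_f=\operatorname{sgn}(Y'_f-Y_f)\quad\text{unless }Y_f=Y'_f\neq0.\tag{2.1}$$

Hence $Y_f$ is constant and nonzero along any cycle as in Definition 2.1. In the uniform case $Z(D)=(Z(Y)\cap Z(Y'))\cup\{g\}$, so a horizontal pivot has $Y_f=0$. The two notions therefore coincide for uniform oriented matroids.

## 3 Enhanced multipliers and oriented matroids

In this section and the next we put $\mathcal L:=\mathcal L(x^*)$. There are only finitely many sign vectors, so $\operatorname{sgn}F(x)\in\mathcal L$ for all $x\in\Omega$ near $x^*$. We first record a displacement lemma, proved by the usual argument for metric regularity.

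**Lemma 3.1** *Let $P$ be a sign vector and $I\subseteq Z(P)$. Suppose that no nonzero abnormal multiplier $\eta$ is supported in $I\cup\operatorname{supp}P$ and satisfies $P_i\eta_i\le0$ for all $i$. Then there are $\kappa,\delta>0$ such that for all $x\in\Omega\cap\mathcal B_\delta(x^*)$ and $t\in(0,\delta)$, some $x'\in\Omega$ satisfies*

$$\|x'-x\|\le\kappa t,\qquad F_I(x')=F_I(x),\qquad P_i\big(F_i(x')-F_i(x)\big)\ge t\quad(i\in\operatorname{supp}P).\tag{3.1}$$

**Proof.** Otherwise there are $x^k\to x^*$ in $\Omega$ and $t_k\in(0,k^{-2})$ for which (3.1) has no solution with $\kappa=k$. Let $\varphi_k$ be the maximum of the functions

$$0,\qquad t_k-P_i\big(F_i-F_i(x^k)\big)\ \ (i\in\operatorname{supp}P),\qquad \pm\big(F_i-F_i(x^k)\big)\ \ (i\in I).$$

These have a common Lipschitz modulus $\ell$ on a closed ball $U$ around $x^*$, and $\varphi_k(x^k)\le t_k$. Ekeland's principle gives $u^k$ with $\|u^k-x^k\|\le kt_k$ that minimizes $\varphi_k+\frac1k\|\cdot-u^k\|$ on $\Omega\cap U$. Then $u^k\to x^*$, and $\varphi_k(u^k)>0$ by the choice of $x^k$. So the zero function is inactive at $u^k$, and at most one of the two functions attached to each $i\in I$ is active.

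Apply Clarke's exact penalty principle [10, Proposition 2.4.3] and Proposition 2.1. Along a subsequence we obtain convex weights $\mu^k$ and fixed signs $\sigma_i$, with $\sigma_i=-P_i$ on $\operatorname{supp}P$, such that

$$0\in\sum_{i\in I\cup\operatorname{supp}P}\mu^k_i\,\partial^a(\sigma_iF_i)(u^k)+\tfrac1k\mathbb B_{\mathbb X^*}+(\ell+2)\,\partial^a\mathrm{dist}_\Omega(u^k).$$

We may assume $\mu^k\to\mu$. The subgradients involved are bounded. Weak\* compactness and Proposition 2.1(iv) show that $\eta_i:=\sigma_i\mu_i$ defines a nonzero abnormal multiplier of the excluded type. ∎

**Theorem 3.1** *Let $x^*$ be quasinormal. Then the following hold.*

(i) *$\mathcal N^e=-\mathcal N^e$. Moreover, $\eta\in\mathcal N^e$ if and only if no nonzero abnormal multiplier $\eta'$ satisfies $\operatorname{sgn}\eta'\le\operatorname{sgn}\eta$.*

(ii) *There are $\kappa,\delta>0$ such that (3.1), with $I=Z(P)$, has a solution $x'\in\Omega$ whenever $P\in\mathcal L$, $t\in(0,\delta)$, $x\in\Omega\cap\mathcal B_\delta(x^*)$ and $F_{Z(P)}(x)=0$.*

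(iii) *$\mathcal L$ is an oriented matroid.*

(iv) *A set $I$ is independent if and only if the subsystem $x\in\Omega$, $F_I(x)=0$ satisfies the NNAMCQ at $x^*$. If $I$ is a basis, this subsystem has the same solutions as the full system near $x^*$.*

**Proof.** Let $\Delta$ be the set of sign vectors lying below some member of $\mathcal L$, so that $\mathcal N^e=\{\eta\mid\operatorname{sgn}\eta\in\Delta\}$. Let $\mathcal R$ be the set of sign vectors $\sigma$ such that no nonzero abnormal multiplier has sign vector $\le\sigma$. Quasinormality means $\Delta\subseteq\mathcal R$. If $\sigma\in\mathcal R$, then Lemma 3.1 with $P=-\sigma$, $I=\emptyset$ and $x=x^*$ gives $-\sigma\in\Delta$. Hence $\Delta=\mathcal R=-\Delta$, which is (i).

Call $(P,I)$ *admissible* if $I\subseteq Z(P)$ and $P\circ\sigma\in\Delta$ for every $\sigma$ supported in $I$. By (i), Lemma 3.1 applies to every admissible pair, and $(-P,I)$ is admissible together with $(P,I)$. Call $I$ *free* if $(0,I)$ is admissible. We need two facts.

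(A) *If $Y\in\mathcal L$ and $\sigma\in\Delta$, then $Y\circ\sigma\in\Delta$.* Indeed, apply Lemma 3.1 to $(\sigma,\emptyset)$ at points with sign vector $Y$ tending to $x^*$, with $t$ so small that the nonzero signs do not change.

(B) *If $I$ is a maximal free subset of $Z\subseteq E$, then every $Y\in\mathcal L$ that vanishes on $I$ vanishes on $Z$.* Suppose that $Y_e\ne0$ for some $e\in Z$. There is $\sigma\notin\Delta$ supported in $I\cup\{e\}$, and necessarily $\sigma_e\ne0$. Since $\Delta=-\Delta$, we may assume $\sigma_e=Y_e$. Let $\sigma'$ be $\sigma$ with its $e$th entry replaced by zero. Then $\sigma\le Y\circ\sigma'\in\Delta$ by (A), a contradiction.

Now let $P\in\mathcal L$ and let $I$ be a maximal free subset of $Z(P)$. By (A), $(P,I)$ is admissible. Lemma 3.1 and (B) give (ii), after decreasing $\delta$ if necessary. The same argument for $(-P,I)$ at $x=x^*$ gives $-P\in\mathcal L$. Since $0\in\mathcal L$, (L1) holds.

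Let $X,Y\in\mathcal L$ and let $I$ be a maximal free subset of $Z(X)\cap Z(Y)$. The pair $(Y,I)$ is admissible. Apply Lemma 3.1 to it at points with sign vector $X$ tending to $x^*$, with $t$ small. By (B) the resulting points have sign vector $X\circ Y$. This proves (L2).

Suppose in addition that $X_eY_e=-1$. Put $P_i:=(X\circ Y)_i$ if $X_iY_i\ne-1$, and $P_i:=0$ otherwise. If $\sigma$ is supported in $I\cup\{e\}$ and $\sigma'$ is defined as in (B), then $P\circ\sigma$ lies below $X\circ Y\circ\sigma'$ or below $Y\circ X\circ\sigma'$. Both belong to $\Delta$ by (A), so $(P,I\cup\{e\})$ is admissible. Lemma 3.1 at $x=x^*$ yields $W\in\mathcal L$ with $W\ge P$ that vanishes on $I\cup\{e\}$. By (B), $W$ also vanishes on $Z(X)\cap Z(Y)$. This proves (L3), and hence (iii).

Finally, the free sets are the independent sets by Proposition 2.2(ii). By (i) they are the sets that support no nonzero abnormal multiplier. The last assertion of (iv) is (B) with $Z=E$. ∎

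An error bound alone gives neither (iii) nor a reduction as in (iv), as $F(x)=(\max\{x,0\},\min\{x,0\})$ on $\mathbb R$ shows. Applying [15, Theorem 4.1] to the subsystems in (iv), we obtain the following result.

**Corollary 3.1** *Let $x^*$ be a quasinormal local minimizer of (P). Then every basis of $\mathcal L$ contains the support of some $\eta\in\mathcal N^e$ with*

$$0\in\partial^a\theta(x^*)+\sum_{i\in E}\partial^a(\eta_iF_i)(x^*)+\tilde{\mathcal N}^g_\Omega(x^*).$$

In two classical situations the oriented matroid is linear.

**Corollary 3.2** *Suppose that $x^*$ is pseudonormal, or that $x^*$ is quasinormal, $\Omega=\mathbb X$ and $F$ is continuously differentiable. Then the abnormal multipliers form a subspace $V$, and $\mathcal L=\{\operatorname{sgn}u\mid u\in V^\perp\}$.*

**Proof.** In the second case $V=\ker\nabla F(x^*)^*$. In the first case, let $\eta$ be abnormal. Then $x^*$ locally minimizes $\langle-\eta,F\rangle$ on $\Omega$. By exact penalization $-\eta$ is abnormal too, and so $\langle\eta,F\rangle$ vanishes on $\Omega$ near $x^*$. Conversely, every $\eta$ with this vanishing property is abnormal. Thus $V$ is again a subspace.

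By Theorem 3.1(i) and Gordan's alternative, a sign vector lies below a member of $\mathcal L$ if and only if it lies below $\operatorname{sgn}u$ for some $u\in V^\perp$. The two oriented matroids therefore have the same topes. ∎

## 4 Quasinormality and cycling

We now show that not every oriented matroid occurs.

**Theorem 4.1** *If $x^*$ is quasinormal, then $\mathcal L$ is weakly Euclidean.*

**Proof.** Suppose that $Y^1\to\cdots\to Y^{n+1}=Y^1$ is a cycle of improving pivots for $(f,g)$, with directions $D^k$. Negating and reversing the cycle if necessary, we have $Y^k_g=1$. By (2.1), $Y^k_f$ equals a constant $s\neq0$. If $s=1$, we traverse the cycle backwards. In either case we then have $D^k_f=-s$ for all $k$. Put

$$G^k:=Y^k\circ Y^{k+1}=Y^k\circ D^k,\qquad P^k:=D^k\circ Y^k.$$

These two covectors have the same zero set, and $P^k_g=1$, $P^k_f=-s$.

Take $\kappa,\delta$ from Theorem 3.1(ii), and take $\rho\in(0,\delta)$ such that $F$ is continuous on the closed ball of radius $\rho$ around $x^*$. Choose $x^1\in\Omega$ with $\operatorname{sgn}F(x^1)=Y^1$ and $\|x^1-x^*\|+2\kappa|F_f(x^1)|<\rho$. The set

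$$S:=\{x\in\Omega\mid \|x-x^*\|\le\rho,\ F_g(x)\ge F_g(x^1),\ \operatorname{sgn}F(x)\le G^k\text{ for some }k\}$$

is closed and contains $x^1$, and $sF_f\ge0$ on it. Ekeland's principle gives $\hat x\in S$ with $\|\hat x-x^1\|\le2\kappa|F_f(x^1)|$ and

$$sF_f(x)\ge sF_f(\hat x)-\frac1{2\kappa}\|x-\hat x\|\qquad\forall x\in S.\tag{4.1}$$

In particular $\|\hat x-x^*\|<\rho$. Since $F_g(\hat x)>0$, the sign vector of $F(\hat x)$ is $Y^k$ or $G^k$ for some $k$.

Apply Theorem 3.1(ii) at $\hat x$ with $P=P^k$ and a small $t>0$. The resulting point $x'$ has sign vector $G^k$ and satisfies $F_g(x')>F_g(\hat x)$, so $x'\in S$. But $sF_f(x')\le sF_f(\hat x)-t$ and $\|x'-\hat x\|\le\kappa t$, which contradicts (4.1). ∎

## 5 Construction of quasinormal systems

In this section we prove the converse. Until the proof of Theorem 1.1, oriented matroids have no loops, so their topes have no zero entries.

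**Definition 5.1** A *model* of $\mathcal L$ with constant $K\ge2$ is a nonempty closed cone $\Omega\subseteq\mathbb R^E$ such that:

(1) $\operatorname{sgn}y\in\mathcal L$ for all $y\in\Omega$;

(2) for every $y\in\Omega$ and every tope $T$, there is a Lipschitzian path $\gamma:[0,\infty)\to\Omega$ with $\gamma(0)=y$ and $1\le T_i\dot\gamma_i\le K$ a.e. for all $i$.

Condition (2) is of the type used to define discriminating domains in differential games [9]. From that theory we also borrow the idea of generating such a set by a nonanticipative strategy.

**Lemma 5.1** *If $\Omega$ is a model of $\mathcal L$, then the system $y\in\Omega$, $y=0$ is quasinormal at $0$ and has sign set $\mathcal L$.*

**Proof.** For a tope $T$, let $Q_T:=\{u\mid 1\le T_iu_i\le K\ \forall i\}$. By (2), the contingent cone at every point of $\Omega$ meets the compact set $Q_T$. Hence every Fréchet normal $v$, and so every limiting normal $v$, satisfies $\min_{u\in Q_T}\langle v,u\rangle\le0$.

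Let $\eta\in\mathcal N^e$ be abnormal. Then $-\eta$ is a limiting normal at $0$, and $\operatorname{sgn}(-\eta)\le T$ for some tope $T$. Since $\langle-\eta,u\rangle\ge\sum_i|\eta_i|$ on $Q_T$, we get $\eta=0$. By Theorem 3.1 the sign set is an oriented matroid. It has the same topes as $\mathcal L$, so it equals $\mathcal L$. ∎

For $R\ge2$, let $\Sigma_R(\mathcal L)$ be the set of all $y\in\mathbb R^E$ such that, for every signed circuit $X$,

$$X_iy_i>0\ \Longrightarrow\ -X_jy_j\ge X_iy_i/R\ \text{ for some }j.\tag{5.1}$$

This closed cone is a thickening of the signed Bergman fan (compare [3]). Its sign vectors are covectors by Proposition 2.2(iv). We write $w\asymp_Cy$ if $w_i=\lambda_iy_i$ with $\lambda_i\in[1/C,C]$ for all $i$. We denote by $y^{[s]}$ the sign vector that equals $\operatorname{sgn}y_i$ where $|y_i|\ge s$ and is zero elsewhere.

**Lemma 5.2** *The following hold.*

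(i) *If $y\in\Sigma_R(\mathcal L)$ and $y_g\ne0$, then $y^{[s]}\in\mathcal L$ for some $s\in[R^{-m}|y_g|,|y_g|]$. Consequently, some cocircuit $Y$ with $Y_g\ne0$ satisfies $Y_iy_i\ge R^{-m}|y_g|$ on its support.*

(ii) *A model with constant $K$ is contained in $\Sigma_K(\mathcal L)$.*

(iii) *For every model $\Omega$ and every $R\ge2$, there is $C\geq1$ such that each $y\in\Sigma_R(\mathcal L)$ satisfies $w\asymp_Cy$ for some $w\in\Omega$.*

**Proof.** (i) One of the $m$ intervals $[R^{-k-1}|y_g|,R^{-k}|y_g|)$, $0\le k<m$, contains no $|y_i|$. Let $s$ be its right endpoint. If $X$ is a signed circuit and $X_iy_i\ge s$, then (5.1) gives $j$ with $-X_jy_j\ge s/R$, and hence $-X_jy_j\ge s$. Now use Proposition 2.2(iv) and (i).

(ii) Let $y\in\Omega$ and $X_iy_i>0$. Then $b:=\max_j(-X_jy_j)$ is positive. The set $\operatorname{supp}X\setminus\{i\}$ is independent, so some tope $T$ agrees with $X$ on it. Let $\gamma$ be the path for $y$ and $T$. For $t>b$ we have $X_j\gamma_j(t)>0$ on this set, which forces $X_i\gamma_i(t)<0$. Thus $X_iy_i\le Kt$, and we let $t\downarrow b$.

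(iii) By Lemma 5.1 and homogeneity, Theorem 3.1(ii) holds for $\Omega$ with no restriction on the size of $x$ or $t$. For each $g\in\operatorname{supp}y$ choose $s$ as in (i), and list the distinct values as $t_1>\dots>t_l$. The covectors $P^k:=y^{[t_k]}$ satisfy $P^1\le\dots\le P^l=\operatorname{sgn}y$.

Starting from $0$, make the displacements given by $(P^1,t_1),\dots,(P^l,t_l)$ in turn. We reach $w\in\Omega$ with $\operatorname{sgn}w=\operatorname{sgn}y$. If $k$ is the first index with $P^k_i\ne0$, then $t_k\le|w_i|\le m\kappa t_k$ and $R^{-m}|y_i|\le t_k\le|y_i|$. ∎

We are now ready for the main result of this section.

**Theorem 5.1** *Every weakly Euclidean oriented matroid without loops has a model.*

**Proof.** We use induction on the rank $r$. Deleting parallel elements does not change the pivots, and these elements can be restored in a model by repeating coordinates with the appropriate signs. So we assume that there are no parallel elements. If $r=1$, then $\Omega=\mathbb R$ is a model.

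Let $r\ge2$. Each $\mathcal L/e$ has no loops. It is weakly Euclidean, since its pivots are pivots of $\mathcal L$. By induction it has a model $\Omega_e\subseteq\mathbb R^{E\setminus e}$, and we take a common constant $K$. All choices below, including the paths in the $\Omega_e$, are made by rules fixed in advance.

*Step 1: local charts.* Let $Y$ be a cocircuit, $Z:=Z(Y)$ and $e\notin Z$. Then $(\mathcal L/e)|Z=\mathcal L|Z$, and $Z$ spans $\mathcal L/e$. By Lemma 5.2(ii), $\|w\|\le K\|w_Z\|$ on $\Omega_e$. The projection of $\Omega_e$ to $\mathbb R^Z$ is therefore closed, and it is a model of $\mathcal L|Z$. By Lemma 5.2(iii) there is $C\ge1$, common to all $Y$ and $e$, such that

$$v\in\Sigma_K(\mathcal L),\ \|v\|\le1\ \Longrightarrow\ \exists\,w\in\Omega_e:\ \|w\|\le C,\ \ w_Z\asymp_Cv_Z.\tag{5.2}$$

Given a tope $T$ of $\mathcal L$, eliminate $e$ between $T$ and $-T_eY_eY$, and compose the result with a tope of $\mathcal L/e$. This gives a tope $\hat T$ of $\mathcal L/e$ with

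$$\hat T_i=T_i\quad\text{whenever }T_iY_i\ne T_eY_e,\text{ and in particular for }i\in Z.\tag{5.3}$$

*Step 2: an auxiliary process.* An *input* is a right-continuous function $T(\cdot)$ from $[0,\infty)$ to the topes of $\mathcal L$, with finitely many jumps. Let $n$ be the number of cocircuits, and put

$$\tau:=C+K+2,\qquad B:=C+K\tau.$$

Divide time into half-open *stages* of length $\tau$. Group the stages into *blocks* of $n+2$ stages, and the blocks into *rounds*. Each round contains one block for every ordered pair $(f,g)$ of distinct elements.

Each stage starts from a *state* $(Y,v)$. This consists of a cocircuit $Y$ and a vector $v\in\Sigma_K(\mathcal L)$ with $\|v\|\le1$ and $Y_iv_i\ge K^{-m}$ on $\operatorname{supp}Y$. The first state is $(Y,Y)$ for a fixed cocircuit $Y$.

Consider a stage in a block $(f,g)$, with state $(Y,v)$ and $Z:=Z(Y)$. Take $e:=g$ if $Y_g\ne0$, and any $e\notin Z$ otherwise. Let $w(t)\in\Omega_e$ start at the vector given by (5.2) and follow the path for the tope $\hat T(t)$, beginning a new path at each jump of the input. Define

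$$z_i(t):=w_i(t)\quad(i\in Z),\qquad z_i(t):=Y_i\quad(i\notin Z).$$

Then $\|z\|\le B$, and $1\le T_i\dot z_i\le K$ a.e. for $i\in Z$.

Truncating the entries of $z(t)$ to $[-1,1]$ gives a point of $\Sigma_K(\mathcal L)$. Indeed, for signed circuits supported in $Z$, (5.1) holds for $w(t)$ and survives truncation. Any other signed circuit $X$ has an index $j$ with $X_jY_j=-1$, which serves in (5.1). In particular, $z(t)\in\Sigma_{KB}(\mathcal L)$.

Let $\bar w,\bar z$ be the limits at the end of the stage, and let $v'$ be the truncation of $\bar z$. The next state is $(Y',v')$, where $Y'$ is chosen as follows.

(a) If $Y_g=0$ and $|\bar z_g|\ge1$, use Lemma 5.2(i) for $v'$ to choose $Y'$ with $Y'_g\ne0$.

(b) If $Y_g\ne0$ and $-Y_f\bar w_f\ge1$, apply Lemma 5.2(i), with the index $f$, to $\bar w_{Z\cup\{f\}}$ in the oriented matroid $(\mathcal L/g)|(Z\cup\{f\})$ of rank $r-1$. The resulting cocircuit is the restriction of some $D\in\mathcal L$ such that $Z\cap Z(D)$ has rank $r-2$ and
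$$D_g=0,\qquad D_f=-Y_f,\qquad D_i\bar w_i\ge K^{-m}\quad(i\in Z\cap\operatorname{supp}D).$$
Thus $Y\circ D$ is an edge. Let $Y'$ be its end other than $Y$.

(c) In all other cases let $Y':=Y$.

In each case $(Y',v')$ is a state. In case (b), $Y'$ agrees with $D$ on $Z$, and $Y'_f\in\{0,Y_f\}$. If $Y'_g$ were zero, then $Y'$ and $D$ would both vanish on the set $(Z\cap Z(D))\cup\{g\}$ of rank $r-1$. They would then be equal, which is impossible at $f$. So $Y'_g=Y_g$, and $Y\to Y'$ is a pivot with direction $D$.

*Step 3: a dichotomy.* Put $s_i(t):=1$ if $T_i(t)z_i(t)\ge0$, and $s_i(t):=-1$ otherwise. We say that $i$ is *growing* or *shrinking*, respectively. We claim that in each round, either every index is growing for a total time of at least $1/2$, or every index is shrinking for a total time of at least $1/2$.

Otherwise, some $f$ is growing for a time less than $1/2$, and some $g$ is shrinking for a time less than $1/2$. Clearly $f\ne g$. In every stage of the block $(f,g)$, outside a set of measure less than 1, $f$ is shrinking and $g$ is growing. For $i\in Z$ we have $\frac{d}{dt}|z_i|=s_i|\dot z_i|$ a.e. We draw three conclusions for such a stage.

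- We have $Y_f\ne0$, since otherwise $|\bar z_f|\le C-(\tau-1)+K<0$.
- If $Y_g=0$, then $|\bar z_g|\ge(\tau-1)-K\ge1$, so rule (a) applies.
- If $Y_g\ne0$, then outside the exceptional set $T_gY_g=1$ and $T_fY_f=-1$, and so $\hat T_f=-Y_f$ by (5.3). Hence $-Y_f\bar w_f\ge-C+(\tau-1)-K=1$, and rule (b) applies.

Consequently the cocircuits of the last $n+1$ stages of the block have the same nonzero signs at $f$ and at $g$. Consecutive ones are joined by pivots with $D_f=-Y_f$. Two of these cocircuits coincide. The cycle between them, or its reverse, consists of improving pivots. This contradicts the hypothesis and proves the claim.

*Step 4: rescaling.* At a change of stage, each $z_i$ is multiplied by some $\lambda_i\in[1/J,J]$, where $J:=BCK^m$. Let $\Theta$ be the length of a round, and let $A:=\Theta+(\Theta/\tau)\log J$. We put

$$y_i(t):=\exp(a_i(t))\,z_i(t),\qquad a(0):=0.$$

At a change of stage $a_i$ jumps by $-\log\lambda_i$, so that $y$ is continuous. Within the stages,

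$$\dot a_i=s_i(1+\beta_i),$$

where $\beta_i$ is defined as follows. For a round starting at $t_0$, let $c$ be the midpoint of $\min_ia_i(t_0)$ and $\max_ia_i(t_0)$. Set $\beta_i:=4A$ whenever $s_i$ has the sign of $c-a_i(t_0)$, until $\int_{t_0}^t\beta_i$ reaches $|c-a_i(t_0)|$. At all other times of the round set $\beta_i:=0$.

Write $\operatorname{osc}a:=\max_ia_i-\min_ia_i$, and suppose that $\operatorname{osc}a(t_0)\le4A$. The function $\alpha_i(t):=a_i(t_0)+\int_{t_0}^ts_i\beta_i$ moves monotonically toward $c$. It has reached $c$ once $s_i$ has had the required sign for a total time of $1/2$. By Step 3, at the end of the round either all $\alpha_i\ge c$ or all $\alpha_i\le c$, so then $\operatorname{osc}\alpha\le2A$. Moreover $|a_i-\alpha_i|\le A$ on $[t_0,t_0+\Theta]$. Therefore $\operatorname{osc}a(t_0+\Theta)\le4A$, and $\operatorname{osc}a\le6A$ throughout the round. By induction, $\operatorname{osc}a\le6A$ at all times.

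It follows that $y(t)\in\Sigma_R(\mathcal L)$ with $R:=KB\exp(6A)$. Furthermore, almost everywhere

$$T_i\dot y_i=\exp(a_i)\big[T_i\dot z_i+(1+\beta_i)|z_i|\big].\tag{5.4}$$

The bracket is at least 1, because $T_i\dot z_i\ge1$ for $i\in Z$, while $\dot z_i=0$ and $|z_i|=1$ for $i\notin Z$. It is at most $K+(1+4A)B$. So the numbers $T_i\dot y_i$ are positive, and their ratios are bounded by

$$K':=\exp(6A)\big(K+(1+4A)B\big).$$

Neither $R$ nor $K'$ depends on the input.

*Step 5: the model.* Let $\Omega$ be the closure of the set of positive multiples of the points $y(t)$, over all inputs and all $t\ge0$. Since $\Omega\subseteq\Sigma_R(\mathcal L)$, condition (1) of Definition 5.1 holds.

Given a point $y(t_1)$ and a tope $T$, replace the input by the constant $T$ on $[t_1,\infty)$. The construction uses only past values of the input, so $y(t_1)$ is unchanged. In any later stage, an index $i\in Z$ satisfies $T_i\bar z_i\ge\tau-C>0$; such an index exists because $r\ge2$. From then on $T_iy_i$ is positive and increasing. Since $|z_i|\le B$, the function $a_i$ is bounded below, and hence so are all $a_j$.

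By (5.4), the new time $\int_{t_1}^t\min_jT_j\dot y_j$ therefore tends to infinity. In this parametrization, $y$ is a path as required in (2), with constant $K'$. Condition (2) passes to positive multiples by scaling, and to limits by the Arzelà–Ascoli theorem. Thus $\Omega$ is a model. ∎

**Proof of Theorem 1.1.** The implication (b) ⇒ (a) is trivial, and (a) ⇒ (c) follows from Theorems 3.1 and 4.1. For (c) ⇒ (b), delete the loops, apply Theorem 5.1 and Lemma 5.1, and restore the loops as coordinates that vanish on $\Omega$. Elements of $\mathcal N^e$ vanish in these coordinates, so quasinormality is preserved. If $\mathcal L=\{0\}$, take $\Omega=\{0\}$. ∎

**Corollary 5.1** *The enhanced cones at quasinormal points of problems (P) are exactly the sets*

$$\{\eta\in\mathbb R^m\mid\operatorname{sgn}\eta\le T\text{ for some tope }T\text{ of }\mathcal L\},$$

*where $\mathcal L$ is a weakly Euclidean oriented matroid. Every oriented matroid of rank at most 3 occurs. A uniform oriented matroid occurs if and only if it is Euclidean.*

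For example, there are 2628 isomorphism classes of uniform oriented matroids of rank 4 on 8 elements. Of these, 24 are not realizable and 18 are not Euclidean [14]. Hence exactly six classes occur under quasinormality but not under pseudonormality, and exactly 18 do not occur at all.

## 6 Piecewise linear equations and inequality constraints

The construction in section 5 relies on the set constraint, and we do not know exactly which oriented matroids occur when $\Omega=\mathbb X$. The following example shows that nonrealizable ones do.

**Example 6.1** Let $\Omega=\mathbb X=\mathbb R^3$ and $x^*=0$. With "med" denoting the median, put

$$\begin{aligned}F^\epsilon(x):=\big(&x_1,\ \ x_1-x_3,\ \ x_1-3x_3,\ \ x_2-\epsilon x_3,\ \ x_2-x_3,\ \ x_2-3x_3,\\&x_1+x_2-3x_3,\ \ x_1+x_2-4x_3,\ \ x_1+x_2-x_3-\epsilon\operatorname{med}\{0,x_1,x_3\}\big).\end{aligned}$$

The linear forms $F^0_i$ are pairwise independent. Their dependent triples are 123, 456, 789, 159, 167, 249, 268, 358 and 347, which form the Pappus configuration. For $\epsilon>0$, each of the first eight triples still vanishes on a common line, while 347 does not.

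We claim that $0$ is quasinormal for all small $\epsilon>0$. Otherwise, along a sequence $\epsilon\downarrow0$ there are unit abnormal multipliers $\eta^\epsilon\to\eta$ and, by homogeneity, unit vectors $x^\epsilon\to\bar x$ with $\operatorname{sgn}\eta^\epsilon\le\operatorname{sgn}F^\epsilon(x^\epsilon)$. Condition (1.1) reads

$$\sum_{i\le8}\eta^\epsilon_i\nabla F^\epsilon_i+\eta_9^\epsilon\big(\nabla F^0_9+O(\epsilon)\big)=0.\tag{6.1}$$

In the limit, $\langle\eta,F^0\rangle\equiv0$ and $\eta_iF^0_i(\bar x)\ge0$ for all $i$. So $F_i^0(\bar x)=0$ on $\operatorname{supp}\eta$, and $\operatorname{supp}\eta$ is one of the nine triples.

If it is 347, then $F^0_9(\bar x)\ne0$. Evaluating (6.1) at $x^\epsilon$ for small $\epsilon$ gives a sum of nonnegative terms that are not all zero, which is impossible.

If it is one of the other triples, let $d_\epsilon>0$ be the distance from $x^\epsilon$ to the corresponding line. The function $\langle\eta,F^\epsilon\rangle=\langle\eta,F^\epsilon-F^0\rangle$ vanishes on this line and has Lipschitz modulus $O(\epsilon)$. Hence

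$$\sum_i|\eta_i||F^\epsilon_i(x^\epsilon)|=\langle\eta,F^\epsilon(x^\epsilon)\rangle\le O(\epsilon)\,d_\epsilon.$$

Two members of the triple are linear and uniformly independent, so the left side is at least a fixed positive multiple of $d_\epsilon$. This contradiction proves the claim.

For small $\epsilon>0$, every triple other than the first eight satisfies the NNAMCQ, and the triple 124 defines the feasible set. By Theorem 3.1(iv), the matroid has rank 3 and its dependent triples are exactly those eight. It is the non-Pappus matroid, which is not realizable.

We finally turn to other constraints. Suppose that a constraint system with $\Lambda=\{0\}^m\times\Lambda'$ is quasinormal in the sense of [15], for the standard basis. Then its equality part is quasinormal, as one sees by extending multipliers by zero. Theorems 3.1 and 4.1 therefore apply to the equations of every quasinormal nonlinear program.

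Inequalities behave quite differently. For $F(x)\le0$ with $F(x^*)=0$, the enhanced cone of [15] consists of the $\eta\ge0$ for which some sequence $x^k\to x^*$ has $F_i(x^k)>0$ on $\operatorname{supp}\eta$. These supports form a simplicial complex, and there is no further restriction.

**Proposition 6.1** *Let $\mathcal K$ be a nonempty family of subsets of $E$ that is closed under taking subsets. Then there is a finite dimensional piecewise linear system $F(x)\le0$, with no set constraint, that is pseudonormal at $0$ and has enhanced cone $\{\eta\ge0\mid\operatorname{supp}\eta\in\mathcal K\}$.*

**Proof.** Take as variables $x_0\in\mathbb R$ and, for each $J\notin\mathcal K$, a vector $x^J\in\mathbb R^J$ whose entries sum to zero. Let $F_i(x)$ be the minimum of $x_0$ and of all $x^J_i$ with $i\in J\notin\mathcal K$. The functions $F_i$, $i\in S$, can be positive simultaneously if and only if $S$ contains no $J\notin\mathcal K$, that is, if and only if $S\in\mathcal K$. By homogeneity this gives the stated cone.

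Pseudonormality follows from concavity, as in [6]. Indeed, $F_i(x)\le\langle\xi,x\rangle$ for every $\xi\in\partial^aF_i(0)$, so every abnormal multiplier $\eta\ge0$ satisfies $\langle\eta,F\rangle\le0$. ∎

## References

[1] R. Andreani, M. da Rosa and L.D. Secchin, *A new constant-rank-type condition related to MFCQ and local error bounds*, Optimization Online, 2025, revised 2026.

[2] R. Andreani, M.L. Schuverdt and L.D. Secchin, *On enhanced KKT optimality conditions for smooth nonlinear optimization*, SIAM Journal on Optimization, 34 (2024), 1515–1539.

[3] F. Ardila, C. Klivans and L. Williams, *The positive Bergman complex of an oriented matroid*, European Journal of Combinatorics, 27 (2006), 577–591.

[4] K. Bai, J.J. Ye and J. Zhang, *Directional quasi-/pseudo-normality as sufficient conditions for metric subregularity*, SIAM Journal on Optimization, 29 (2019), 2625–2649.

[5] M. Benko, M. Červinka and T. Hoheisel, *Sufficient conditions for metric subregularity of constraint systems with applications to disjunctive and ortho-disjunctive programs*, Set-Valued and Variational Analysis, 30 (2022), 143–177.

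[6] D.P. Bertsekas and A.E. Ozdaglar, *Pseudonormality and a Lagrange multiplier theory for constrained optimization*, Journal of Optimization Theory and Applications, 114 (2002), 287–343.

[7] A. Björner, M. Las Vergnas, B. Sturmfels, N. White and G.M. Ziegler, *Oriented Matroids*, 2nd ed., Cambridge University Press, Cambridge, 1999.

[8] R.G. Bland and M. Las Vergnas, *Orientability of matroids*, Journal of Combinatorial Theory, Series B, 24 (1978), 94–123.

[9] P. Cardaliaguet, *A differential game with two players and one target*, SIAM Journal on Control and Optimization, 34 (1996), 1441–1460.

[10] F.H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, New York, 1983.

[11] J. Folkman and J. Lawrence, *Oriented matroids*, Journal of Combinatorial Theory, Series B, 25 (1978), 199–236.

[12] K. Fukuda, *Oriented Matroid Programming*, Ph.D. thesis, University of Waterloo, 1982.

[13] K. Fukuda, S. Moriyama and H. Nakayama, *Every non-Euclidean oriented matroid admits a biquadratic final polynomial*, arXiv:math/0510500.

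[14] K. Fukuda, S. Moriyama and Y. Okamoto, *The Holt–Klee condition for oriented matroids*, arXiv:math/0612073.

[15] L. Guo, J.J. Ye and J. Zhang, *Mathematical programs with geometric constraints in Banach spaces: enhanced optimality, exact penalty, and sensitivity*, SIAM Journal on Optimization, 23 (2013), 2295–2319.

[16] M.R. Hestenes, *Optimization Theory: The Finite Dimensional Case*, Wiley, New York, 1975.

[17] A.D. Ioffe, *Approximate subdifferentials and applications, II*, Mathematika, 33 (1986), 111–128.

[18] A.D. Ioffe, *Approximate subdifferentials and applications, III: The metric theory*, Mathematika, 36 (1989), 1–38.

[19] A. Jourani and L. Thibault, *The approximate subdifferential of composite functions*, Bulletin of the Australian Mathematical Society, 47 (1993), 443–456.

[20] S. Lu, *Implications of the constant rank constraint qualification*, Mathematical Programming, 126 (2011), 365–392.

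[21] A. Mandel, *Topology of Oriented Matroids*, Ph.D. thesis, University of Waterloo, 1982.

[22] L. Minchenko and A. Tarakanov, *On error bounds for quasinormal programs*, Journal of Optimization Theory and Applications, 148 (2011), 571–579.

[23] B.S. Mordukhovich, *Variational Analysis and Generalized Differentiation I: Basic Theory*, Springer, Berlin, 2006.

[24] R.T. Rockafellar, *The elementary vectors of a subspace of $R^N$*, in Combinatorial Mathematics and Its Applications, University of North Carolina Press, Chapel Hill, 1969, 104–127.

[25] J.J. Ye and J. Zhang, *Enhanced Karush–Kuhn–Tucker condition and weaker constraint qualifications*, Mathematical Programming, 139 (2013), 353–381.
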